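# Vaccination can raise the sum of epidemic peaks by a logarithmic factor, and no more, in a commuting SEIR model

Claude

*Autonomous unpublished manuscript*

## Abstract

Keithley, Choudhuri, Adhikari and Pemmaraju proposed allocating vaccines to reduce the sum of local infection peaks in a discrete-time metapopulation SEIR model. Their guarantees for greedy algorithms assume that more vaccine never makes the objective worse. We ask whether this holds, and how badly it can fail. We let epidemics run to extinction and fix the latency and infectious periods, with mean infectious period $1/\delta>1$ day. For every fixed rational coverage in $(0,1-\delta)$, we construct star networks of total population $N$ on which population-proportional vaccination multiplies the sum of peaks by $\Omega(\log N)$. We then prove a matching upper bound. If contact rates are at most polynomial in $N$, additional vaccination multiplies the sum of peaks by at most $O(\log N)$, for every mobility network and every initial infection. The proof gives an explicit monotone estimate of the peaks, whose worst-case accuracy is of the best possible order. Its main tool is a Harnack-type inequality for symmetric renewal equations with decreasing coefficients.

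## Author summary

A vaccine shrinks a local outbreak, but it also delays it. Outbreaks that would have reached a city one after another may then arrive together. We determine how much harm this can do in a commuting model. Even a perfect vaccine, given to a small fixed fraction of every county, can raise the total peak burden by an arbitrarily large factor. For a fixed disease and polynomially bounded contact rates, however, that factor grows only logarithmically with the population. The reason is that contact is mutual: once infection reaches a county, the county seeds the places that could later send infection back.

## Introduction

Keithley et al. [1] study two vaccine allocation problems. MaxCasesAverted concerns total infections. MaxPeaksReduced concerns the sum, over counties, of each county's own peak prevalence. They bound the performance of greedy algorithms in terms of submodularity ratios, and these bounds (Theorems 9 and 10 of [1]) are stated for monotone objectives. Since a peak depends on timing, it is natural to ask: *can vaccination increase the sum of peaks, and if so, by how much?*

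Several related effects are known. Vaccination has been observed to change the spatial synchrony of recurrent epidemics [2]. Local curves in network SIR models can have several peaks [3]. Interventions can worsen outbreaks when they are temporary [4] or when people adapt their behavior [5]. Our model has permanent protection and fixed behavior, and we know of no earlier worst-case bound on the effect in this setting.

Under the assumptions stated in the abstract, we show that **i)** the Population baseline of [1] can raise the sum of peaks by a factor $\Omega(\log N)$, **ii)** no allocation on any network raises it by more than $O(\log N)$, and **iii)** iterating the final-size map gives a monotone estimate of the sum of peaks that is accurate to this factor.

The upper bound uses an estimate of the form "growth rate $\lesssim(\log N)/\text{elapsed time}$". Hamilton [6] proved estimates of this kind for the heat equation on compact manifolds. Differential Harnack inequalities on graphs are known under curvature conditions [7], and time derivatives of time-independent symmetric heat kernels can be bounded without such conditions [8]. Our version allows an arbitrary network, delays, and coefficients that decrease over time.

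## Materials and methods

### Background

**Notation.** Inequalities, maxima ($\vee$), products of vectors, and scalar functions of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_i$ for a unit vector, and $F(x)=1-e^{-x}$. We fix $0<\eta\le1$ and $0<\delta<1$ and put $\theta=1-\delta$. Unless stated otherwise, the positive constants $c,C$ depend only on $\eta,\delta$ and may change between lines.

### The SEIR metapopulation model

There are $K$ counties with populations $n_i\ge1$ summing to $N$. Each day $w_{ij}$ residents of $i$ commute to $j$. Put $p_{ij}=w_{ij}/n_i$ for $j\ne i$, and $p_{ii}=1-\sum_{j\ne i}p_{ij}\ge0$. With infectivity $\lambda$ and contact multipliers $r_k$, the force of infection in [1] is

$$q_i^t=\lambda\sum_k p_{ik}r_k\frac{\sum_jp_{jk}I_j^t}{\hat n_k},\qquad \hat n_k=\sum_jp_{jk}n_j,$$

where empty locations contribute zero. Thus

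$$q^t=\delta AI^t,\qquad A=B^\top B,\qquad B_{kj}=p_{jk}\sqrt{\lambda r_k/(\delta\hat n_k)}.$$

Since $\sum_jA_{ij}n_j\le\lambda r_{\max}/\delta$, we have $\|A\|\le\lambda r_{\max}/\delta$.

The incidence is $J^{t+1}=\min(1,q^t)S^t$, and

$$S^{t+1}=S^t-J^{t+1},\quad E^{t+1}=(1-\eta)E^t+J^{t+1},\quad I^{t+1}=\theta I^t+\eta E^t,\quad R^{t+1}=R^t+\delta I^t.$$

These are the equations of [1], with a cap that keeps $S^t$ non-negative. Initially $I^0$ is an integer vector and $E^0=R^0=0$. An allocation $\mathbf x$ of bundles of size $\Delta$ gives $S^0=(\mathbf n-I^0-\Delta\mathbf x)_+$.

**Renewal form.** Let $\pi$ be the law of the sum of two independent geometric variables on $\{1,2,\dots\}$ with parameters $\eta$ and $\delta$. Let $T_0=0,T_1,T_2,\dots$ be the random walk with steps of law $\pi$. For a sequence $u^t$, write $\bar u^t=\sum_d\pi_du^{t-d}$.

Set $J^t=0$ for $t\le0$. Solving the equations for $E$ and $I$ gives $\delta I^{t-1}=\bar J^t+\delta\theta^{t-1}I^0$. Hence, for $t\ge1$,

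$$J^t=D^tA\big(\bar J^t+\delta\theta^{t-1}I^0\big),\qquad D^t=\operatorname{diag}\big(S^{t-1}/(1\vee q^{t-1})\big).\tag{1}$$

The matrices $D^t$ are nonincreasing in $t$. We set $D^t=D^1$ for $t\le0$.

Let $Z^t=I^0+\sum_{s\le t}J^s$ be the cumulative infections, with $Z^t=0$ for $t<0$. Summing the formula for $\delta I^{t-1}$ gives $R^t\ge\bar Z^t$.

### Problem formulation

As in the experiments of [1], we let the epidemic run until it dies out. Define

$$P_i(\mathbf x)=\max_{t\ge0}I_i^t,\qquad f(\mathbf x)=\sum_iP_i(\mathbf x).$$

MaxPeaksReduced maximizes $f(\mathbf 0)-f(\mathbf x)$ under a budget. We seek the largest possible value of $f(\mathbf y)/f(\mathbf x)$ when $\mathbf y\ge\mathbf x$. The equations above give

$$\eta\max_tJ_i^t\le P_i\le I_i^0+\delta^{-1}\max_tJ_i^t.\tag{2}$$

### Non-monotonicity of MaxPeaksReduced

In this subsection, constants may also depend on $\sigma$.

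**Theorem 1.** *Fix a rational $\sigma\in(\delta,1)$. For every large $m$ there is a star network with $m+1$ counties, each initially infected, with $\ln N=\Theta(m)$ and $\lambda r_{\max}\le m+1$, on which the allocation $\mathbf x$ that vaccinates a fraction $1-\sigma$ of every county satisfies $f(\mathbf x)\ge cm\,f(\mathbf 0)$.*

**Proof.** We arrange $m$ outbreaks so that they are staggered without vaccination and simultaneous with it.

For $0<b\le1$, let $\gamma(b)$ be the larger root of $(\gamma-1+\eta)(\gamma-1+\delta)=\eta b$. It is continuous and increasing, lies in $(1-\eta,2)$, and has $\gamma(\delta)=1$. The function

$$\chi(\beta)=\ln\gamma(\sigma\beta)/\ln\gamma(\beta)$$

is positive and continuous on $(\delta/\sigma,1)$, and tends to $0$ at the left endpoint. So for some constant $\chi_0>0$ we can choose $\beta_1,\dots,\beta_m$ in a fixed compact subinterval with $\chi(\beta_k)=\chi_0(1+k/m)$.

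Let $\Delta=1$, and let $n$ be $2^m$ times the denominator of $\sigma$.

- Leaf $k$ has $n$ residents, of whom $u_k=\lceil n\gamma(\sigma\beta_k)^{-m}\rceil$ are infected. It has $\lambda r_k=(m+1)\beta_k$ and sends no commuters.
- The hub, county $0$, has $n^4$ residents, one of them infected. It has $\lambda r_0=\delta/2$ and sends $mn$ commuters to each leaf.

With $\varphi^t=mI_0^t/n^3$, the forces of infection are

$$q_k^t=\beta_k\frac{I_k^t+\varphi^t}{n},\qquad n^4q_0^t=\frac\delta2p_{00}I_0^t+m\sum_{k=1}^m\beta_k(I_k^t+\varphi^t).\tag{3}$$

In either scenario, $\delta\sum_tI_i^t\le Z_i^\infty$ gives

$$Z_0^\infty\le1+\tfrac12Z_0^\infty+m^2n/\delta+m^3Z_0^\infty/(\delta n^3).$$

Thus $Z_0^\infty=O(m^2n)$. For large $m$ it follows that $\sum_t\varphi^t\le1$, that $S_0^t\ge\sigma n^4/2$, and that all forces of infection are below $1$.

**Lemma 2.** *Let $\sigma'\in\{\sigma,1\}$ be the unvaccinated fraction. Put $\gamma=\gamma(\sigma'\beta_k)$ and $t_k=\ln(n/u_k)/\ln\gamma$. There is a constant $C_0$ such that*

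*(a) $E_k^t+I_k^t\ge\frac n2\gamma^{t-t_k}$ for $0\le t\le t_k-C_0$;*

*(b) $I_k^t\le Cne^{-c|t-t_k|}+C$ for all $t\ge0$.*

**Proof of Lemma 2.** We drop the county index except in $t_k$. For $0<b\le1$, put $\mu=\eta/(\gamma(b)-1+\eta)$ and $V=I+\mu E$. Then

$$V^{t+1}=\gamma(b)V^t-\mu(b-\beta S^t/n)I^t+\mu(\beta S^t/n)\varphi^t.\tag{4}$$

First take $b=\sigma'\beta$. Then $\mu\le1$ and $\gamma\ge1+c$. Eq 4 gives $V^t\le2u\gamma^t=2n\gamma^{t-t_k}$, which proves (b) for $t\le t_k$. It also gives

$$\sigma'n-S^t\le u+\sum_{s<t}(I^s+\varphi^s)\le Cn\gamma^{t-t_k}.$$

So $V^{t+1}\ge\gamma(1-C\gamma^{t-t_k})V^t$. For large $C_0$, the terms $C\gamma^{t-t_k}$ with $t\le t_k-C_0$ sum to at most $1/2$. This proves (a).

On day $t'=\lfloor t_k-C_0\rfloor$ we therefore have $E+I\ge c_1n$ for a constant $c_1>0$. Choose a constant $0<\nu\le\delta/2$ with $(\nu/\delta)\ln(2/\delta)\le c_1/2$, and suppose that $\beta S^t/n\ge\delta-\nu$ for some $t>t'$. Since $S^t\le n\exp(-\beta\sum_{s<t}I^s/n)$, we get

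$$\sum_{s<t}I^s\le(n/\delta)\ln(2/\delta).$$

On each day $s<t$, the quantity $E+I$ falls by at most $\nu I^s$. So it stays at least $c_1n/2$ on $[t',t]$. As $I^s+I^{s+1}\ge\eta(E^s+I^s)$, the last display forces $t-t'\le C$.

After day $t'+C$, Eq 4 with $b=\delta-\nu$ thus gives $V^{t+1}\le\gamma(\delta-\nu)V^t+C\varphi^t$. Since $\gamma(\delta-\nu)<1$, this completes (b). □

Without vaccination, $t_k=\chi_0(m+k)+O(1)$. By (b), $\sum_{k\ge1}I_k^t\le Cn$ on every day. Eqs 2 and 3 give $P_0\le1+P_0/2+Cmn$. The leaves contribute at most $mn$, so $f(\mathbf 0)\le Cmn$.

With vaccination, $t_k=m+O(1)$ for all $k$. By (a), there is one day on which every leaf has $E_k+I_k\ge cn$. On that day or the next, $\sum_{k\ge1}I_k\ge cmn$. Eqs 2 and 3 give $P_0\ge cm^2n$. □

### Approach and analysis

We compare the peaks with a quantity that is monotone by construction. The classical final-size map [9] is

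$$\Phi(u)=I^0+S^0F(Au).$$

For $u\ge0$, define $\Gamma^0(u)=u$ and $\Gamma^{g+1}(u)=u\vee\Phi(\Gamma^g(u))$. These vectors are nondecreasing in $g$, $u$ and $S^0$. If $u\le\Phi(u)$, they are the ordinary iterates of $\Phi$. Put $z=\lim_g\Gamma^g(0)$.

Let

$$\Lambda=\Lambda_0+N+\lceil\lambda r_{\max}/\delta\rceil,\qquad L=\ln\Lambda,\qquad\varepsilon=\Lambda^{-a}.$$

The integer $a$ is fixed in Lemma 8, and $\Lambda_0$ is a sufficiently large integer. Both depend only on $\eta,\delta$.

**Definition 3. (Peak estimate)** *Set $\Psi_i=0$ if $z_i\le\varepsilon$. Otherwise set*

$$\Psi_i=\sup_{g\ge1}\frac{\Gamma^g(\varepsilon e_i)_i}{g}.$$

In words, we place a tiny infection in county $i$ and record its largest average number of cases per generation. Additional vaccination cannot increase $\Psi_i$.

**Theorem 4.** *For every instance, allocation and county,*

$$\Psi_i\le C(P_i+1/\Lambda)\qquad\text{and}\qquad P_i\le CL(\Psi_i+1/\Lambda).$$

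The proof has three parts. Lemma 5 converts between days and generations. Lemmas 6 and 7 bound growth rates. Lemmas 8 and 9 then bound a county's cumulative cases, and the share of them that can occur on one day.

#### Days and generations

Put $\kappa=\lceil2/\eta+2/\delta\rceil$. By Markov's inequality, $\Pr(T_g\le\kappa g)\ge1/2$.

**Lemma 5.**

*(a) For $t\ge-1$, $\theta Z^t\le\theta Z^{t+1}\le\Phi(\theta Z^t)$. Hence $\theta Z^{t+g}\le\Gamma^g(\theta Z^t)$.*

*(b) If $t\ge0$ and $0\le u\le Z^t$, then $\Gamma^g(u)\le2Z^{t+\kappa g}$.*

*(c) If also $t'\ge t+\kappa g$, then $(D^{t'}A)^gu\le2Z^{t'}$.*

*(d) $\theta Z^\infty\le z\le Z^\infty$.*

**Proof.** (a) The case $t=-1$ is immediate. For $t\ge0$, put $X=(AZ^t)_i$. The numbers $q_i^0,\dots,q_i^t$ are each at most $\delta X$, and their sum is $(AR^{t+1})_i\le X$. If $\delta X<1$, concavity of $\ln(1-q)$ gives

$$1-\prod_{s\le t}(1-q_i^s)\le1-(1-\delta X)^{1/\delta}=\int_0^X(1-\delta y)^{\theta/\delta}\,dy\le F(\theta X)/\theta.$$

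If $\delta X\ge1$, the last inequality at $X=1/\delta$ shows that $F(\theta X)/\theta\ge1$. In both cases $Z_i^{t+1}\le I_i^0+S_i^0F(\theta X)/\theta$.

(b) For $s\ge0$ we have $S^s\le S^0e^{-AR^s}$, so $Z^s\ge\Phi(\bar Z^s)$. Also $\Phi(pv)\ge p\Phi(v)$ for $0\le p\le1$. Induction on $g$ gives

$$Z^{t+d}\ge\Pr(T_g\le d)\,\Gamma^g(u)\quad\text{for all }d.\tag{5}$$

Take $d=\kappa g$.

(c) For $0\le s\le t'$ we have $Z^s\ge D^{t'}AR^s\ge D^{t'}A\bar Z^s$. Repeat the induction with this linear map.

(d) Let $g\to\infty$ in (a) with $t=-1$, and let $d\to\infty$ in Eq 5 with $u=0$. □

#### A Harnack-type inequality

For $\varrho>1$ and $u,u'\ge0$, define

$$\psi(u,u')=(u-\varrho u')_+^2/u,\qquad\psi(0,u')=0.$$

This function is convex and at most $u$. It measures growth in excess of the factor $\varrho$. We show that one round of symmetric transmission contracts this excess. The symmetrization step is in the spirit of the Stroock–Varopoulos inequality [10].

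**Lemma 6.** *Let $0<\alpha\le1/32$ and $\varrho=e^{65\alpha}$. Let $M$ be symmetric, positive semidefinite and entrywise non-negative, with $\|M\|\le e^\alpha$. If $u'\ge0$ and $u\ge Mu'$, then*

$$\|\psi(Mu,u)\|\le e^{-\alpha}\|\psi(u,u')\|.$$

**Proof.** Put $h=(1-\varrho u'/u)_+$ and $H=(1-\varrho u/Mu)_+$, with value $0$ where the denominator vanishes. Define

$$Y=uh^2=\psi(u,u'),\qquad X=e^{-\alpha}(Mu)H^2=e^{-\alpha}\psi(Mu,u),\qquad W=e^{-\alpha}MY.$$

The hypothesis gives $(Mu)H\le M(uh)$. So, where $(Mu)_j>0$, the number $H_j$ is at most the average of the $h_k$ with weights $M_{jk}u_k/(Mu)_j$. Jensen's inequality yields $0\le X\le W$. We may therefore assume $\|Y\|=1$ and write $\|X\|^2=1-d$ with $d\ge0$.

Positive semidefiniteness gives $\|W\|^2\le\langle Y,W\rangle$, so $\|Y-W\|^2\le1-\|W\|^2$. Also $\|W-X\|^2\le\|W\|^2-\|X\|^2$. Hence $\|Y-X\|^2\le2d$, and

$$\langle X,Y\rangle\ge1-3d/2,\qquad\langle X,X-Y\rangle\le d/2.\tag{6}$$

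Now suppose $X_jY_j>0$. Jensen's inequality for the increasing convex function $y\mapsto y^2/(h_j+y)$ gives

$$\frac{X_j}{h_j+H_j}\le e^{-\alpha}\sum_k\frac{M_{jk}Y_k}{h_j+h_k}.$$

Multiply by $2h_jY_j$, sum over $j$, and pair the terms $(j,k)$ and $(k,j)$. This yields

$$\sum_{j:X_jY_j>0}\frac{2X_jY_j}{1+H_j/h_j}\le\langle Y,W\rangle\le1.\tag{7}$$

Put $b=e^{-32\alpha}$. For these $j$ we have $(Mu)_j>\varrho u_j$, so

$$H_j/h_j\le b\sqrt{X_j/Y_j}\le b+b\,\frac{X_j-Y_j}{2Y_j}.$$

The function $1/(1+y)$ lies above its tangent at $b$. So the $j$th term in Eq 7 is at least

$$\frac{2X_jY_j}{1+b}-\frac{bX_j(X_j-Y_j)}{(1+b)^2}.$$

This expression is non-positive when $X_jY_j=0$, so we may sum it over all $j$. Eqs 6 and 7 give $(2-3d)/(1+b)-d/8\le1$. Thus $d\ge(1-b)/4\ge4\alpha$, and $e^\alpha\|X\|\le e^{-\alpha}$. □

The next lemma concerns a general renewal equation. Within it, bars refer to the law $\pi$ in its statement.

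**Lemma 7.** *Let $\pi$ be a law on the positive integers, and let $0<\zeta\le1$ satisfy $\sum_d\pi_de^{\zeta d}\le e$. Put $C_1=1300/\zeta$. Let $B\ge0$ be a $K\times K$ matrix and $A=B^\top B$. Suppose that*

$$J^s=D^sA\bar J^s+o^s\qquad(s\in\mathbb Z),$$

*where $J^s,o^s\ge0$, $J^s=0$ for $s<0$, and the $D^s\ge0$ are diagonal and nonincreasing. Fix $i$, $t$, $Q\ge2$ and an integer $\ell$ with $C_1\ln Q\le\ell\le Q$. Assume that*

1. *$K$, $\|B\|$, and all $\|D^s\|$ and $\|J^s\|$ are at most $Q$;*
2. *$\|o^s\|\le Q^{-10}$ in the window $t-\ell<s\le t$;*
3. *$\|B(D^{t-\ell}A)^ge_i\|\le Q$ for $0\le g\le2\ell$.*

*Then $J_i^t\le Q^{C_1/\ell}\bar J_i^t+1/Q$.*

**Proof.** Put $u^s=BJ^s$, $M_s=BD^sB^\top$, $M=M_{t-\ell}$ and $b=Be_i$. Then $u^s=M_s\bar u^s+Bo^s$. We have $\|u^s\|\le Q^2$, $\|M\|\le Q^3$, and $\|M^gb\|\le Q$ for $g\le2\ell$.

*Step 1: Discard locations with little influence on $i$.* Let $\Pi$ project onto the coordinates $k$ for which $(M^gb)_k\ge Q^{-13}$ for some $0\le g\le\ell$. Let $\Pi'$ be the complementary projection.

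For a retained coordinate, $e_k\le Q^{13}M^gb$, so $\|M^\ell e_k\|\le Q^{14}$. In the window, symmetry and entrywise domination therefore give

$$\|\Pi M_s\Pi\|^\ell\le\|M^\ell\Pi\|\le Q^{15}.\tag{8}$$

Define $v^s=u^s$ before the window and $v^s=\Pi M_s\Pi\bar v^s$ in it. Then $0\le v^s\le u^s$. In the window,

$$u^s-v^s\le M(\bar u^s-\bar v^s)+\xi^s,\qquad\xi^s=(\Pi'M+M\Pi')\bar u^s+Bo^s.$$

We have $\|\Pi'M^gb\|\le Q^{-12}$ for $g\le\ell$. So for $g<\ell$,

$$\langle M^gb,\xi^s\rangle\le Q^{-7}+Q^{-10}+Q^{-8}\le Q^{-6}.$$

Unrolling the recurrence, at most $\ell\le Q$ times, gives

$$\langle b,u^s-v^s\rangle\le Q^{-5}\qquad(s\le t).\tag{9}$$

*Step 2: Contract the excess growth.* Put $\alpha=20\ln Q/(\zeta\ell)$. Then $\alpha\le1/65$ and $\varrho=e^{65\alpha}=Q^{C_1/\ell}$.

Fix $s$ in the window. Since the matrices decrease, $v^{s'}\ge\Pi M_s\Pi\bar v^{s'}$ for all $s'\le s$. Averaging gives $\bar v^s\ge\Pi M_s\Pi\bar{\bar v}^s$. By Eq 8, Lemma 6 applies. With $X^s=\psi(v^s,\bar v^s)$, that lemma and the convexity of $\psi$ give

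$$e^\alpha\|X^s\|\le\|\psi(\bar v^s,\bar{\bar v}^s)\|\le\sum_d\pi_d\|X^{s-d}\|.$$

By Jensen's inequality, $\sum_d\pi_de^{\zeta\alpha d}\le e^\alpha$. Induction now gives $\|X^s\|\le Q^2e^{-\zeta\alpha(s-t+\ell)}$ for all $s\le t$, the bound being trivial before the window. Hence $\|\psi(\bar v^t,\bar{\bar v}^t)\|\le e^\alpha Q^{-18}\le Q^{-17}$. The definition of $\psi$ then gives

$$\|(\bar v^t-\varrho\bar{\bar v}^t)_+\|\le Q^{-7}.\tag{10}$$

*Step 3: Return to county $i$.* By Eqs 9 and 10,

$$J_i^t=D_{ii}^t\langle b,\bar u^t\rangle+o_i^t\le\varrho D_{ii}^t\langle b,\bar{\bar u}^t\rangle+Q^{-5}+Q^{-4}+Q^{-10}.$$

The error terms sum to at most $1/Q$. Finally,

$$D_{ii}^t\langle b,\bar{\bar u}^t\rangle\le\sum_d\pi_dD_{ii}^{t-d}\langle b,\bar u^{t-d}\rangle\le\bar J_i^t.\qquad\square$$

### Approximation guarantee for the peak estimate

Fix a county $i$ with $z_i>\varepsilon$. By Lemma 5(d), its arrival time $\tau=\min\{t:Z_i^t\ge\varepsilon\}$ is finite. Write $G^g=\Gamma^g(\varepsilon e_i)$, and note that $\|G^g\|\le\Lambda$.

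We first show that the cases in $i$ during the $\ell$ days after arrival are accounted for by $O(\ell)$ generations of $G$, however late the arrival is.

**Lemma 8.** *Let $C_2=1300$, $k_0=8C_2(\kappa+2)$ and $a=1+3\cdot4^{k_0}$. For every integer $\ell$ with $2aC_2L\le\ell\le\Lambda^2$,*

$$Z_i^{\tau+\ell}\le C(\ell\Psi_i+1/\Lambda).$$

**Proof.** Put $h=(\kappa+2)\ell$ and $m=2(a+1)h$. If $\tau\le\kappa\ell$, Lemma 5(a) gives $\theta Z^{\tau+\ell}\le\Gamma^h(0)\le G^h$, which suffices.

Otherwise put $U^g=\Gamma^g(\theta Z^{\tau-1-\kappa\ell})$. By Lemma 5(a,b),

$$U^{g+1}=\Phi(U^g),\qquad\theta Z^{\tau+\ell}\le U^h,\qquad U_i^\ell\le2Z_i^{\tau-1}<2\varepsilon.$$

We show that $U_i^h$ exceeds $G_i^{m+h}$ by a negligible amount.

Let $\hat D^{g+1}$ be diagonal, with $j$th entry $S_j^0$ times the slope of $F$ between $(AG^{m+g})_j$ and $(AG^{m+g}\vee AU^g)_j$. Use the derivative if the endpoints coincide. Both endpoints are nondecreasing in $g$, and $F$ is concave. So $\hat D^g$ is nonincreasing, and

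$$\hat D^{g+1}\le D_*:=\operatorname{diag}(S^0e^{-AG^m}),\qquad\hat D^{g+1}AU^g\le S^0F(AU^g).$$

Define $V^0=U^0$ and $V^{g+1}=\hat D^{g+1}AV^g$. Induction gives

$$(U^g-G^{m+g})_+\le V^g\le U^g.$$

We next check hypothesis 3 of Lemma 7. Since $F(y)\ge ye^{-y}$, we have $G^{g+1}\ge D_*AG^g$ for $g\le m$. Thus $\varepsilon(D_*A)^me_i\le G^m$. With $M=BD_*B^\top$ and $b=Be_i$, this gives $\|M^mb\|\le\Lambda^{a+2}$, while $\|b\|\le\Lambda$. By the spectral theorem, $\|M^gb\|$ is log-convex in $g$. Hence

$$\|B(D_*A)^ge_i\|=\|M^gb\|\le\Lambda^{1+(a+1)g/m}\le\Lambda^2\qquad(g\le2h).$$

Apply Lemma 7 to $V$, with the point mass at $1$ as the law, $\zeta=1$, and $\hat D^g=\hat D^1$ for $g\le0$. The only source is at $g=0$. For any $\omega\in[\Lambda^{-a},\Lambda^{-3}]$, the choice $Q=\omega^{-2}$ gives

$$V_i^g\le\omega^{-2C_2/\ell}V_i^{g-1}+\omega^2\qquad(g>\ell).$$

So if $V_i^g\le\omega$ for some $g\ge\ell$, then throughout the next $\lfloor\ell/(4C_2)\rfloor$ steps,

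$$V_i\le\omega^{-1/2}(\omega+\ell\omega^2)\le2\omega^{1/2}\le\omega^{1/4}.$$

Start from $V_i^\ell<2\varepsilon\le\Lambda^{-3\cdot4^{k_0}}$ and repeat this $k_0$ times. The blocks cover at least $h$ steps, so $V_i^h\le\Lambda^{-3}$. Therefore

$$\theta Z_i^{\tau+\ell}\le G_i^{m+h}+\Lambda^{-3}\le(m+h)\Psi_i+\Lambda^{-3}.\qquad\square$$

**Lemma 9.** *For all integers $t,\ell$ with $1\le\ell\le\min(t-\tau,\Lambda^2)$,*

$$J_i^t\le C\big(LZ_i^t/\ell+1/\Lambda\big).$$

**Proof.** Since $J_i^t\le Z_i^t$, we may assume that $\ell$ exceeds a large constant multiple of $L$. Put $\ell'=\lfloor\ell/(2\kappa+2)\rfloor$ and $Q=\Lambda^{a+3}$. Take $\zeta$ and $C_1$ for the SEIR law $\pi$.

For each $s\in(t-\ell',t]$, we apply Lemma 7 to Eq 1 on the window $(s-\ell',s]$. Hypothesis 1 is immediate. Since $s-\ell'\ge\tau+2\kappa\ell'$, the source has norm at most $\Lambda^3\theta^{\ell'}\le Q^{-10}$ on the window. Lemma 5(c) with $u=\varepsilon e_i$ gives hypothesis 3. With $\varrho=Q^{C_1/\ell'}$, we obtain

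$$J_i^s\le\varrho\bar J_i^s+1/Q.$$

For $s\le t-\ell'$, the same inequality holds with $N$ in place of $1/Q$.

Put $h=\lfloor\ell'/(C_1\ln Q)\rfloor\ge1$, so that $\varrho^h\le e$. Iterating $g\le h$ times gives

$$J_i^t\le e\,\mathbb E\big[J_i^{t-T_g}\big]+eh\big(1/Q+N\Pr(T_h\ge\ell')\big).$$

Here $\Pr(T_h\ge\ell')\le e^{h-\zeta\ell'}\le Q^{-2}$, so the second term is at most $C/\Lambda$. The times $T_1,\dots,T_h$ are distinct, so $\sum_{g=1}^hJ_i^{t-T_g}\le Z_i^t$. Averaging over $g$ gives $J_i^t\le eZ_i^t/h+C/\Lambda$, and $h\ge c\ell/L$. □

**Proof of Theorem 4.** If $z_i\le\varepsilon$, then $\Psi_i=0$ and $P_i\le\varepsilon/\theta$ by Lemma 5(d). So suppose $z_i>\varepsilon$.

By Eq 2, every daily increment of $Z_i$, including the initial one, is at most $P_i/\eta$. Lemma 5(b) gives

$$G_i^g\le2Z_i^{\tau+\kappa g}\le2\varepsilon+2(\kappa g+1)P_i/\eta.$$

This proves the first inequality.

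For the second, note that $I_i^0\le G_i^1\le\Psi_i$. By Eq 2, it remains to bound $J_i^t$.

- If $t<\tau$, then $J_i^t<\varepsilon$.
- If $t\ge\tau+\Lambda^2$, Lemma 9 with $\ell=\Lambda^2$ gives $J_i^t\le CL/\Lambda$.
- Otherwise put $\ell=\max(t-\tau,\lceil2aC_2L\rceil)$, which is at most $\Lambda^2$ because $\Lambda_0$ is large. Then $J_i^t\le C(LZ_i^t/\ell+1/\Lambda)$. This follows from Lemma 9 if $\ell=t-\tau$, and from $J_i^t\le Z_i^t$ if not. Since $Z_i^t\le Z_i^{\tau+\ell}$, Lemma 8 gives $J_i^t\le CL(\Psi_i+1/\Lambda)$. □

## Results

### The worst-case effect of vaccination on peaks

**Theorem 10.** *Fix $0<\eta\le1$ and $0<\delta<1$, and let epidemics run to extinction. For every mobility network, every initial infection, and all allocations $\mathbf x\le\mathbf y$,*

$$f(\mathbf y)\le C\ln(2+N+\lambda r_{\max})\,f(\mathbf x).$$

*Over instances with at least one initial infection, total population at most $N$, and $\lambda r_{\max}\le N$, the supremum of $f(\mathbf y)/f(\mathbf x)$ is $\Theta(\log N)$.*

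**Proof.** Theorem 4 and the inequality $\Psi_i(\mathbf y)\le\Psi_i(\mathbf x)$ give, in each county,

$$P_i(\mathbf y)\le CL\big(P_i(\mathbf x)+1/\Lambda\big).$$

If $I^0=0$, all peaks vanish. Otherwise $f(\mathbf x)\ge1\ge K/\Lambda$, and summing over counties proves the upper bound. Theorem 1 gives the lower bound. □

Total infections behave differently. By Lemma 5(d) and the monotonicity of $z$, additional vaccination multiplies them by at most $1/(1-\delta)$, whatever the population size.

### Consequences for vaccine allocation

**Corollary 11.** *In the setting of Theorem 10, with at least one initial infection:*

*(a) The MaxPeaksReduced objective is not monotone in general, and the Population baseline can give it a negative value.*

*(b) The nonincreasing function $\Psi=1+\sum_i\Psi_i$ satisfies $c\Psi\le f\le CL\Psi$.*

*(c) On the instances of Theorem 1, any nonincreasing function $\tilde f$ with $\tilde f\le f\le\rho\tilde f$ has $\rho=\Omega(\log N)$.*

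**Proof.** Part (a) follows from Theorem 1. Part (b) follows from Theorem 4 and $f\ge1$. For (c), use $f(\mathbf x)\le\rho\tilde f(\mathbf x)\le\rho\tilde f(\mathbf 0)\le\rho f(\mathbf 0)$. □

The monotonicity hypothesis in Theorems 9 and 10 of [1] is therefore a real restriction for MaxPeaksReduced. It can fail on a star in which every county is initially infected.

## Discussion

For fixed disease durations and polynomially bounded contact rates, the sum of local peaks is monotone up to a logarithmic factor, and that factor is attained. The upper bound does not depend on the number of counties, the diameter of the network, or where the epidemic starts. The structural fact it uses is the factorization $A=B^\top B$, which holds because people infect each other at shared locations.

These results concern orders of growth in the worst case. The constant from Lemma 8 is very large, so Theorem 10 is not a numerical bound for a real state. The star in Theorem 1 has contact multipliers of order $\log N$ and a hub in which only a small fraction of residents become infected. We do not claim that the effect occurs in the data sets of [1].

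We leave open the best constant and the boundary case $\delta=1$. Corollary 11 also approximates the remaining peak burden, not its reduction. Finding guarantees for the reduction that do not assume monotonicity is a natural next problem.
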